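# The best submatrix preconditioner for Gaussian least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conjugate gradient method for generalized least squares problems can be preconditioned by any nonsingular $n\times n$ submatrix of the $m\times n$ design matrix. In 1996, Yuan left open how to choose this submatrix. We study how much the choice can gain when the design and the noise are Gaussian, the weight matrix is the identity and the arithmetic is exact. The error in the energy norm is shown to be an explicit function of independent beta variables. If $n$ and $m-n$ are of the same order, it follows that with high probability all $\binom mn$ submatrices give the same iteration count up to $O(\sqrt m)$, at every tolerance reached a fixed fraction of $m$ steps before termination. For $m=2n$ and a tolerance $\varepsilon$ with $(\log\log n)^2\ll\log(1/\varepsilon)\ll n^{1/25}$, we find the exact constant. The first $n$ rows need $\sqrt{n\log(1/\varepsilon)}+o(\sqrt n)$ iterations, and the best submatrix saves $(1+o(1))\sqrt{n\log2}$ of them.

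*Keywords:* Preconditioned conjugate gradient method; Least squares problems; Submatrix selection; Lower bounds; Random matrices

*AMS classification:* 65F10; 65F20; 60B20

## 1. Introduction

Consider the generalized least squares problem

$$\min_{x\in\mathbb R^n}(Ax-b)^{\mathrm T}W^{-1}(Ax-b),\tag{1.1}$$

with $A\in\mathbb R^{m\times n}$ of rank $n<m$ and $W$ symmetric positive definite. Yuan [23, Section 4] solves (1.1) by a conjugate gradient (CG) method preconditioned with a nonsingular $n\times n$ submatrix $A_1$ of $A$. For $W=I$ such preconditioners go back to Läuchli [14]. Let $A_2$ consist of the remaining rows, let $\alpha=\|A_2A_1^{-1}\|_2$, and let $\beta$ be the condition number of $W$. The Chebyshev estimate used in [23] gives about $\frac12\sqrt{(1+\alpha^2)\beta}\,L$ iterations for the tolerance $\varepsilon$, where $L=\log(1/\varepsilon)$. The choice of $A_1$ is posed there as an open problem.

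Björck and Yuan [4] obtain $A_1$ from an LU factorization, and Arioli and Duff [1] recommend a submatrix of large volume. For $m=2n$ and $W=I$, maximal volume gives $\alpha\le n$, and the trace argument of Spielman and Woo [21] then gives $O(n^{2/3}L)$ iterations. A conjecture of Goreinov et al. [11], recently proved for two columns [19], would give $O(\sqrt n\,L)$. These are all upper bounds. Lower bounds such as those in [7] do not treat the choice of $A_1$. Neither do the precise analyses of CG for sample covariance matrices by Deift and Trogdon [6] and Paquette and Trogdon [17].

In this paper we take $W=I$ and Gaussian data, and measure the error in the norm that CG minimizes. When $n$ and $m-n$ are of the same order, we find one explicit convergence curve which, with high probability, all submatrices follow. In particular, for $1\ll L\ll m$, every choice of $A_1$ needs

$$(1+o(1))\sqrt{2n(m-n)L/m}$$

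iterations. For $m=2n$ and $(\log\log n)^2\ll L\ll n^{1/25}$, we prove that the best choice needs

$$\sqrt n\,\Big(\sqrt{\log(1/\varepsilon)}-\sqrt{\log2}+o(1)\Big)\tag{1.2}$$

iterations. For the first $n$ rows the same formula holds without the term $\sqrt{\log2}$. The lower bound in (1.2) applies to every selection rule, even one that knows $b$ and $\varepsilon$ and tries all submatrices.

Section 2 recalls the method and some facts on Gaussian matrices. Section 3 treats all submatrices simultaneously, Section 4 treats the best one, and the last section contains remarks and open problems. Exact arithmetic is assumed throughout.

## 2. Yuan's method and Gaussian matrices

### 2.1. Yuan's method

Put $p=m-n$ and $\nu=\min(n,p)$. Let $S$ be the set of row indices of $A_1$. Order these rows first, and split $b$ into $b_1,b_2$ accordingly. Define

$$P=A_2A_1^{-1},\qquad Z=\begin{pmatrix}-P^{\mathrm T}\\ I\end{pmatrix},\qquad E=Z^{\mathrm T}WZ.\tag{2.1}$$

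If $x^*$ solves (1.1), the weighted residual $r=W^{-1}(b-Ax^*)$ equals $Zr_2$, where

$$Er_2=b_2-Pb_1.\tag{2.2}$$

Algorithm 4.1 of [23] applies CG to (2.2) with $r_2^{(0)}=0$, and then recovers $x$ by a solve with $A_1$. For $r\ne0$ we write

$$e_k(S)=\frac{\|r_2-r_2^{(k)}\|_E}{\|r_2\|_E}=\frac{\|r-Zr_2^{(k)}\|_W}{\|r\|_W},\qquad K_S(\varepsilon)=\min\{k:e_k(S)\le\varepsilon\}.$$

The vector $r$ and the $W$-norm do not depend on $S$, so different submatrices are compared on the same scale. The errors $e_k(S)$ are nonincreasing in $k$.

A matrix or vector is *standard* if its entries are independent $N(0,1)$ variables. We call (1.1) a *Gaussian problem* if $W=I$, the rows of $A$ are independent $N(0,\Sigma)$ vectors with $\Sigma$ nonsingular, and $b=Ax_0+z$. Here $z$ is a fixed positive multiple of a standard vector independent of $A$. Almost surely every $A_1$ is then nonsingular. Neither $P$ nor the direction of $b_2-Pb_1$ is affected by $\Sigma$, $x_0$ or the noise level, so we may assume that $(A,b)$ is standard.

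### 2.2. Gaussian matrices

We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values in decreasing order and $s_1\le s_2\le\cdots$ for increasing order. Distances between matrices are in the Frobenius norm. The following results will be used.

**(G1)** [5, Theorem II.13] If $l\le t$, all singular values of a standard $t\times l$ matrix are within $\sqrt l+u$ of $\sqrt t$ with probability at least $1-2e^{-u^2/2}$.

**(G2)** [15] If $X$ is standard and $\mathcal A$ is a closed set, then
$$\Pr(X\in\mathcal A)\Pr(\operatorname{dist}(X,\mathcal A)\ge u)\le e^{-u^2/4}.$$

**(G3)** (Hypercontractivity [16].) If the standard vectors $X,Y$ are jointly Gaussian and $\|\mathbb E\,XY^{\mathrm T}\|_2\le\rho<1$, then for measurable $\mathcal A,\mathcal B$,
$$\Pr(X\in\mathcal A,\ Y\in\mathcal B)\le\big(\Pr(X\in\mathcal A)\Pr(Y\in\mathcal B)\big)^{1/(1+\rho)}.$$

The Golub–Kahan process for $P\in\mathbb R^{p\times n}$ and a unit vector $u_1\in\mathbb R^p$ produces orthonormal systems $(u_j)$ and $(v_j)$ with

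$$P^{\mathrm T}u_j=\sqrt{c_{2j-2}}\,v_{j-1}+\sqrt{c_{2j-1}}\,v_j,\qquad Pv_j=\sqrt{c_{2j-1}}\,u_j+\sqrt{c_{2j}}\,u_{j+1}.$$

For almost all $(P,u_1)$ the numbers $c_1,\dots,c_N$ are positive, where $N=\min(2n,2p-1)$, the other $c_i$ are zero, and $\|P\|_F^2=\sum c_i$. Put

$$d_{2j-1}=n-j+1,\qquad d_{2j}=p-j,\qquad\text{so that}\quad d_{i-1}+d_i=m+1-i.\tag{2.3}$$

**(G4)** [8, 20] If $P$ is standard and independent of $u_1$, then $c_1,\dots,c_N$ are independent and $c_i\sim\chi^2_{d_i}$.

## 3. Convergence for every submatrix

### 3.1. Distribution of the error

Let $W=I$, so that $E=I+PP^{\mathrm T}$. Start the Golub–Kahan process from the direction $u_1$ of $b_2-Pb_1$, and define

$$g_{N+1}=1,\qquad \frac1{g_i}=1+c_ig_{i+1},\qquad\text{that is,}\quad c_i=\frac{1-g_i}{g_ig_{i+1}}.\tag{3.1}$$

Substitutions of this kind are classical for continued fractions [22]. The next theorem is analogous to the beta models for the Jacobi ensemble [9, 12]. Those models tridiagonalize $E^{-1}$, whereas CG tridiagonalizes $E$.

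**Theorem 3.1.** *For a Gaussian problem and a fixed $S$, the variables $g_1,\dots,g_N$ are independent and $g_i\sim\mathrm{Beta}(i/2,d_i/2)$. For $0\le k<\nu$,*

$$\frac1{e_k(S)^2}=\sum_{l=0}^{2k}(-1)^lV_l,\qquad V_l=\prod_{i=1}^l\frac1{1-g_i}.\tag{3.2}$$

**Proof.** The matrix $\left(\begin{smallmatrix}I&P\\-P^{\mathrm T}&I\end{smallmatrix}\right)$ is tridiagonal in the system $u_1,v_1,u_2,v_2,\dots$, and is the identity on its orthogonal complement. Its diagonal entries are 1, and its entries $(i,i+1)$ and $(i+1,i)$ have product $-c_i$. Elimination from the last row upwards gives the pivots $1/g_i$. Since $E$ is a Schur complement of this matrix,

$$\det E=\prod_{i=1}^N g_i^{-1},\qquad u_1^{\mathrm T}E^{-1}u_1=g_1.\tag{3.3}$$

Let $E_k$ be the compression of $E$ to the Krylov space $\operatorname{span}(u_1,\dots,u_k)$. The same argument for the leading block of order $2k$ gives $(E_k^{-1})_{11}=\tilde g_1$, where $\tilde g_{2k+1}=0$ and $1/\tilde g_i=1+c_i\tilde g_{i+1}$.

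Put $\rho_i=\tilde g_i/g_i$. Galerkin orthogonality gives $e_k^2=1-\rho_1$, and (3.1) gives

$$\rho_i^{-1}-1=-(1-g_i)(1-\rho_{i+1}),\qquad 1\le i\le2k.$$

By downward induction $\rho_i\ne1$. The numbers $f_i=1/(1-\rho_i)$ therefore satisfy $f_{2k+1}=1$ and $f_i=1-f_{i+1}/(1-g_i)$. This proves (3.2).

We now find the distribution. The density of $P$ is proportional to

$$\int|\det A_1|^p\exp\big(-\tfrac12\operatorname{tr}A_1^{\mathrm T}(I+P^{\mathrm T}P)A_1\big)\,dA_1\ \propto\ (\det E)^{-m/2}.$$

Given $P$, the vector $b_2-Pb_1$ is $N(0,E)$. Integrating out its length, we see that $(P,u_1)$ has density proportional to

$$(\det E)^{-(m+1)/2}(u_1^{\mathrm T}E^{-1}u_1)^{-p/2}.\tag{3.4}$$

By (G4) and $\|P\|_F^2=\sum c_i$, the image of the measure $dP\,du_1$ is a constant multiple of $\prod c_i^{d_i/2}\,dc_i/c_i$. The map (3.1) is a bijection from $(0,1)^N$ onto $(0,\infty)^N$. Its Jacobian matrix is triangular, and $|\partial\log c_i/\partial g_i|=1/(g_i(1-g_i))$. Hence, by (3.3), (3.4) and $d_0=p$, the density of $(g_i)$ is proportional to

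$$\prod_{i=1}^N g_i^{(m+1-d_{i-1}-d_i)/2-1}(1-g_i)^{d_i/2-1}.$$

By (2.3), the exponent of $g_i$ is $i/2-1$. □

### 3.2. A uniform estimate

Put $y_i=-\log(1-g_i)$. Sums of these variables are concentrated strongly enough to allow a union bound over all submatrices.

**Lemma 3.2.** *Let $d=\nu-k-2>0$, let $\mathcal I\subset\{1,\dots,2k\}$ be nonempty, and put $D=\sum_{i\in\mathcal I}i$. For a Gaussian problem, a fixed $S$ and $H>0$,*

$$\Pr\Big(\Big|\sum_{i\in\mathcal I}(y_i-\mathbb Ey_i)\Big|>\frac{2\sqrt{DH}+4H}{d}\Big)\le2e^{-H}.$$

**Proof.** Let $\psi$ be the digamma function. We have $d_i-2\ge d$, and $|\psi''(x)|\le(x-1)^{-2}$ for $x>1$. For $|\theta|<d/2$ the beta integral gives

$$\frac{d^2}{d\theta^2}\log\mathbb Ee^{\theta y_i}=\psi'\Big(\frac{d_i}2-\theta\Big)-\psi'\Big(\frac{d_i+i}2-\theta\Big)\le\frac{2i}{(d-2|\theta|)^2}.$$

The centred sum $Y$ thus satisfies $\log\mathbb Ee^{\pm\theta Y}\le D\theta^2/(d-2\theta)^2$ for $0<\theta<d/2$. For $\theta=d\sqrt H/(\sqrt D+2\sqrt H)$ the right side equals $H$. Markov's inequality gives $\Pr(|Y|>2H/\theta)\le2e^{-H}$. □

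The common convergence curve is

$$I_k=\frac12\sum_{j=1}^k\log\frac{(n+j)(p+j)}{(n-j)(p-j)},\qquad 0\le k<\nu.$$

**Theorem 3.3.** *Fix $\gamma>0$ and let $m\ge4/\gamma$. Let $\mathcal S$ be a nonrandom family of $n$-subsets of $\{1,\dots,m\}$, possibly all of them, and put $H=\log(2m^2|\mathcal S|)$. For a Gaussian problem, with probability at least $1-1/m$,*

$$\Big|\log\frac1{e_k(S)}-I_k\Big|\le\frac{k\sqrt{2H}}{\nu-k}+C\tag{3.5}$$

*for all $S\in\mathcal S$ and all $0\le k\le\nu-\gamma m$. The constant $C$ depends only on $\gamma$.*

**Proof.** All implied constants depend only on $\gamma$. We have $H=O(m)$ and $\nu-k-2\ge\gamma m/2$.

Put $\mu_k=\mathbb E\log V_{2k}$, and note that $\mathbb Ey_i=\psi((d_i+i)/2)-\psi(d_i/2)$. The estimates $\psi(x)=\log x+O(1/x)$ and $1/x\le\psi'(x)\le1/(x-1)$ give

$$\mu_k=2I_k+O(1),\qquad i/m\le\mathbb Ey_i=O(i/m)\quad(i\le2k).\tag{3.6}$$

Let $C_1$ be a constant to be chosen. If $k(k+1)\ge C_1m$, let $k'\ge0$ be the largest integer with $\sum_{k'<j\le k}2j\ge C_1m$. This sum is then at most $(C_1+1)m$.

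For each $S$ and $k\ge1$, apply Lemma 3.2 to $\{1,\dots,2k\}$ and, when $k'$ is defined, to $\{2j:k'<j\le k\}$. The total probability of failure is at most $2m|\mathcal S|e^{-H}=1/m$. Outside this event,

$$|\log V_{2k}-\mu_k|\le\frac{2k\sqrt{2H}}{\nu-k}+O(1),\qquad \sum_{k'<j\le k}y_{2j}\ge C_1-O(\sqrt{C_1+1}).\tag{3.7}$$

Choose $C_1=C_1(\gamma)$ so that the last expression is at least 1.

The sequence $V_l$ increases, so (3.2) gives $e_k^{-2}\le V_{2k}$. With (3.6) and (3.7), this proves the upper bound for $\log(1/e_k)$.

If $k(k+1)<C_1m$, then $I_k=O(1)$, and the lower bound follows from $e_k\le1$. Otherwise (3.2) gives

$$e_k^{-2}\ge\sum_{k'<j\le k}V_{2j-1}(e^{y_{2j}}-1)\ge V_{2k'}\sum_{k'<j\le k}y_{2j}\ge V_{2k'}.$$

By (3.6), $\mu_k-\mu_{k'}=O(1)$. The first estimate in (3.7), with $k'$ in place of $k$, completes the proof. □

**Corollary 3.4.** *Fix $\gamma>0$ and put $k_\varepsilon=\min\{k:I_k\ge\log(1/\varepsilon)\}$. For a Gaussian problem, with probability at least $1-1/m$,*

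$$|K_S(\varepsilon)-k_\varepsilon|\le C'(\gamma)\sqrt m$$

*for all $S$ and all $\varepsilon\in(0,1)$ with $k_\varepsilon\le\nu-2\gamma m$. If $\nu/m$ is bounded away from zero, $L\to\infty$ and $L=o(m)$, then with the same probability $K_S(\varepsilon)=(1+o(1))\sqrt{2npL/m}$ uniformly in $S$.*

**Proof.** Since $K_S(\varepsilon)\le m$, we may assume that $m$ is large. The right side of (3.5) is $O(1+k/\sqrt m)$. Also $I_j-I_{j-1}\ge j/n+j/p\ge4j/m$, so

$$I_{k+h}-I_k\ge2h(k+h)/m.$$

If $h$ is a sufficiently large constant multiple of $\sqrt m$, this exceeds the right side of (3.5) at both $k$ and $k+h$. Hence $e_{k_\varepsilon+h}\le\varepsilon$, and $e_{k_\varepsilon-h-1}>\varepsilon$ if that index is nonnegative. The last assertion follows because $I_k\sim k^2m/(2np)$ for $1\ll k\ll m$. □

## 4. Convergence for the best submatrix

We now show that, for $m=2n$ and the tolerances stated in the introduction, some submatrix attains the gain allowed by (3.5). We first bound the iteration count by a sum over the singular values of $P$. We then estimate the probability that the corresponding sum is small for a smaller Gaussian matrix, and find such a matrix inside $A$.

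### 4.1. A refinement of the Chebyshev estimate

The usual treatment of large outlying eigenvalues spends one iteration on each [2]. In the next lemma an outlier costs only a fraction of an iteration. It is a finite-dimensional counterpart of the asymptotic bound of Beckermann and Kuijlaars [3]. The use of Blaschke products for outliers is familiar from orthogonal polynomials [18].

**Lemma 4.1.** *In any problem (1.1), let $W$ have condition number at most $\beta$ and let $A_1$ be nonsingular. For all $\sigma>0$ and $0<\varepsilon<1$,*

$$K_S(\varepsilon)\le1+\sum_{\sigma_i(P)>\sigma}\sqrt{1-\frac{\sigma^2}{\sigma_i(P)^2}}+\frac{\sqrt{\beta(1+\sigma^2)}}2\log\frac{6+4\log m}{\varepsilon}.\tag{4.1}$$

**Proof.** Let $F$ be the sum in (4.1) and $k$ the integer part of the right side. We may assume that $k<m$ and, after scaling, that $I\preceq W\preceq\beta I$. The eigenvalues of $E$ then satisfy $1\le\lambda_i\le\beta(1+\sigma_i(P)^2)$, where missing singular values are taken as zero.

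Put $\Lambda=\beta(1+\sigma^2)$ and

$$\lambda(\zeta)=\frac{\Lambda+1}2-\frac{\Lambda-1}4(\zeta+\zeta^{-1}),\qquad\text{so that}\quad\Big(\frac{1+\zeta}{1-\zeta}\Big)^2=\frac{\lambda-\Lambda}{\lambda-1}.$$

The unit circle is mapped onto $[1,\Lambda]$, and $\zeta_0=(\sqrt\Lambda-1)/(\sqrt\Lambda+1)$ is mapped to 0. Each $\lambda_i>\Lambda$ is the image of a point $\zeta_i\in(-1,0)$, and

$$\omega_i:=\frac{1+\zeta_i}{1-\zeta_i}=\sqrt{\frac{\lambda_i-\Lambda}{\lambda_i-1}}\le\sqrt{1-\frac{\sigma^2}{\sigma_i(P)^2}}.$$

Let $B(\zeta)=\prod_{\lambda_i>\Lambda}(\zeta-\zeta_i)/(1-\zeta_i\zeta)$. By the convexity of $\operatorname{artanh}$ on $[0,1)$,

$$B(\zeta_0)=\exp\Big(-2\sum_{\lambda_i>\Lambda}\operatorname{artanh}\frac{\omega_i}{\sqrt\Lambda}\Big)\ge\zeta_0^{\,F}.$$

Write $h(\zeta)=\zeta^{-k}B(\zeta)=\sum_{j\ge-k}h_j\zeta^j$. Define a real polynomial $f$ of degree at most $k$ by

$$f(\lambda(\zeta))=\sum_{j=1}^kh_{-j}(\zeta^j+\zeta^{-j}).$$

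On the unit circle $|h|=1$, and the mean of $|\sum_{j=1}^k\zeta^j|$ is at most $\pi^{-1}\int_0^\pi\min(k,\pi/\theta)\,d\theta=1+\log k$. Hence $|f|\le2+2\log k$ on $[1,\Lambda]$.

The function $f(\lambda(\zeta))-h(\zeta)$ is analytic in the closed unit disc. By the maximum principle its modulus there is at most $C_m=3+2\log m$. Since $h(\zeta_i)=0$, we obtain $|f(\lambda_i)|\le C_m$ for every eigenvalue of $E$. Since $\log(1/\zeta_0)\ge2/\sqrt\Lambda$, the choice of $k$ gives

$$|f(0)|\ge\zeta_0^{-(k-F)}-C_m\ge2C_m/\varepsilon-C_m\ge C_m/\varepsilon.$$

The minimal property of CG now gives $e_k\le\max_i|f(\lambda_i)/f(0)|\le\varepsilon$. □

For a square matrix $X$ and $\kappa>0$, put

$$\Phi_\kappa(X)=\sum_i\big(\kappa^2-s_i(X)^2\big)_+^{1/2}.$$

If $m=2n$, $P$ is nonsingular and $\sigma=n/\kappa$, the sum in (4.1) is $\Phi_\kappa(nP^{-1})/\kappa$.

For $s,h\ge0$ we have

$$\big(\kappa^2-(s-h)_+^2\big)_+\le\big((\kappa+h)^2-s^2\big)_+.\tag{4.2}$$

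If $\sigma_{q+1}(\Delta)\le h$, Weyl's inequality gives $s_{i+q}(X+\Delta)\ge s_i(X)-h$. Therefore

$$\Phi_\kappa(X+\Delta)\le\Phi_{\kappa+h}(X)+q\kappa\qquad\text{if }\ \sigma_{q+1}(\Delta)\le h.\tag{4.3}$$

### 4.2. Two probability estimates

**Lemma 4.2.** *Let $l\le t\le d$ and $q$ be positive integers, and let $0<\eta<1$ and $\eta^2t\ge64\,l$. Each of the following statements fails with probability at most $4\exp(-q\eta^2t/16)$.*

(a) *A standard $t\times l$ matrix has at most $q$ singular values outside $[(1-\eta)\sqrt t,(1+\eta)\sqrt t]$.*

(b) *Let $O\in\mathbb R^{d\times l}$ have orthonormal columns with uniformly distributed span. The matrix formed by $t$ fixed rows of $O$ has at most $2q$ singular values below $\frac{1-\eta}{1+\eta}\sqrt{t/d}$, and at most $2q$ above $\frac{1+\eta}{1-\eta}\sqrt{t/d}$.*

**Proof.** By (G1), the set of matrices with all singular values within $\eta\sqrt t/2$ of $\sqrt t$ has probability at least $1/2$. By Mirsky's inequality, a matrix violating (a) is at distance at least $\eta\sqrt{qt}/2$ from this set. By (G2), statement (a) fails with probability at most $2\exp(-q\eta^2t/16)$.

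For (b), take $O=X(X^{\mathrm T}X)^{-1/2}$ with $X$ standard, and let $X'$ consist of the chosen rows of $X$. Apply (a) to $X$ and to $X'$. On a subspace of codimension at most $2q$, the quotient $\|X'x\|_2/\|Xx\|_2$ then lies between the two stated bounds. The minimax principle gives (b). □

In the rest of this section $n\to\infty$ and

$$t=\lceil n^{0.6}\rceil,\qquad q=\lceil n^{0.48}\rceil,\qquad w=n^{0.49},\qquad\eta=n^{-0.03}.$$

These exponents have not been optimized.

**Lemma 4.3.** *Let $a>0$ be fixed, $\kappa/\sqrt n\to\infty$ and $\kappa\le2n^{0.52}$. With probability at least $\exp(-2a^2n-o(n))$, a standard $t\times t$ matrix $G$ satisfies*

$$\Phi_\kappa(\sqrt t\,G)\le\tfrac12\kappa^2-a\kappa\sqrt n+O(\kappa w+n).$$

**Proof.** Apply Theorem 3.1 to a problem with $t$ columns and $A_1=G$, and let the number $p$ of other rows tend to infinity. Then $P^{\mathrm T}P/p\to G^{-\mathrm T}G^{-1}$, and $pg_i$ tends in law to $\chi_i^2$ for even $i$.

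By (3.1), the singular values of $(\sqrt t\,G)^{-1}$ therefore have the joint law of the positive eigenvalues of a symmetric tridiagonal matrix $J$ of order $2t+1$, with zero diagonal and

$$J_{i,i+1}^2=\frac{\theta_i}{z_iz_{i+1}}.$$

Here $z_{2t+1}=t$ and, for $i\le2t$,

$$z_i=X_i,\quad\theta_i=1\quad(i\text{ even}),\qquad z_i=\frac{tX_i}{X_i+Y_i},\quad\theta_i=1-\frac{z_i}t\quad(i\text{ odd}).$$

The variables $X_i\sim\chi^2_i$ and $Y_i\sim\chi^2_{t-(i-1)/2}$ are independent.

Put $\tau=2a\sqrt n/\kappa=o(1)$ and $i_1=\lceil2\kappa(1+2\eta)\rceil$. Consider the two independent events:

(i) $(1+\tau)i\le X_i\le(1+\tau)i+1$ for $q<i\le i_1$;

(ii) $|Y_i-t|\le\eta t$ for odd $i\le i_1$, and $z_i\ge2\kappa$ for all $i>i_1$.

Event (ii) has probability tending to one. Indeed, $\kappa/t=o(\eta)$ and $\eta^2\kappa\ge n^{0.44}$. The usual $\chi^2$ tail bounds thus give its first condition, and also $X_i\ge2\kappa(1+\eta)$ and $Y_i\le(1+\eta/2)t$ for $i>i_1$. For large $n$ these imply its second condition.

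By Stirling's formula and $\log(1+\tau)\ge\tau-\tau^2/2$, the density of $X_i$ on the interval in (i) is at least $c\,i^{-1/2}e^{-i\tau^2/4}$, with $c>0$ absolute. So (i) has probability at least

$$\exp\big(-\tau^2i_1(i_1+1)/8-O(\kappa\log n)\big)=\exp(-2a^2n-o(n)).$$

Assume now that both events occur. Let $\varphi(\lambda)=(1-(\kappa\lambda)^{-2})^{1/2}$ for $\lambda\ge1/\kappa$, and $\varphi(\lambda)=0$ otherwise. We must bound $\kappa\operatorname{tr}\varphi(J)$. We do so by treating $J$ as locally Toeplitz (cf. [13]).

Divide the indices $q<i\le i_1$ into consecutive groups of $h=\lceil1/\eta\rceil$, with fewer than $h$ left over. Keep the diagonal blocks of $J$ for these groups and the trailing block $i>i_1$, and replace all other entries by zero. The change has rank $O(q+\kappa/h+h)=O(w)$. Since $\varphi$ is nondecreasing with values in $[0,1]$, interlacing shows that $\operatorname{tr}\varphi(J)$ changes by $O(w)$. The trailing block has norm at most $1/\kappa$ and contributes nothing.

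Consider a group whose last index is $i$. For $j$ in this group,

$$z_j=(1+O(\eta))(1+\tau)i,\qquad \theta_j=1-O(\kappa/t),$$

and $h\kappa/t=O(\eta)$. Solving $\delta_j\delta_{j+1}=\sqrt{\theta_j}$ along the group, with first value 1, gives $\delta_j=1+O(\eta)$. The block is thus $DT_hD$, where $D=\operatorname{diag}(\delta_j/\sqrt{z_j})$ and $T_h$ is tridiagonal with zero diagonal and unit off-diagonals.

The eigenvalues of $T_h$ are $2\cos(j\pi/(h+1))$. By Ostrowski's theorem, the positive eigenvalues of the block are at most $\cos(j\pi/(h+1))/(\kappa u)$, where $u=(1-O(\eta))(1+\tau)i/(2\kappa)$. The block therefore contributes at most

$$\frac{h+1}\pi\int_0^{\pi/2}\Big(1-\frac{u^2}{\cos^2\theta}\Big)_+^{1/2}d\theta=\frac{h+1}2(1-u)_+.$$

For $u<1$ the integral is evaluated by the substitution $\sin\theta=\sqrt{1-u^2}\sin\vartheta$. Summing over the groups and using $\eta\kappa=O(w)$, we get

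$$\operatorname{tr}\varphi(J)\le\frac12\int_0^\infty\Big(1-\frac{(1+\tau)x}{2\kappa}\Big)_+dx+O(w)=\frac\kappa{2(1+\tau)}+O(w).$$

Finally, $\kappa^2/(2(1+\tau))=\kappa^2/2-a\kappa\sqrt n+O(n)$. □

### 4.3. Selection of the rows

There are $4^ne^{-o(n)}$ submatrices when $m=2n$, so Lemma 4.3 suggests the threshold $2a^2=\log4$. The difficulty is that the submatrices share rows. We use a second moment estimate followed by concentration, a device due to Frieze [10].

**Lemma 4.4.** *Let $A$ be a standard $2n\times n$ matrix. Fix $0<a<\sqrt{\log2}$, and let $\kappa/\sqrt n\to\infty$ and $\kappa\le n^{0.52}$. With probability tending to one, some choice of $A_1$ satisfies*

$$\Phi_\kappa(nP^{-1})\le\tfrac12\kappa^2-a\kappa\sqrt n+O(\kappa w+n).\tag{4.4}$$

**Proof.** *Step 1: the candidates.* Reserve a fixed set $R$ of $t$ rows. We consider $S=T\cup R$, where $T$ consists of $n-t$ of the other rows. There are $4^ne^{-o(n)}$ such sets $T$. For each of them, only $e^{o(n)}$ sets $T'$ satisfy $|T\setminus T'|<n/\log n$. A greedy choice thus gives a nonrandom family $\mathcal T$ of size $M=4^ne^{-o(n)}\le4^n$, any two members of which satisfy $|T\setminus T'|\ge n/\log n$.

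Write $A_T$ and $A_R$ for the corresponding row submatrices. Let the columns of $U_T\in\mathbb R^{n\times t}$ be an orthonormal basis of the null space of $A_T$, determined by $A_T$. Put

$$G_T=A_RU_T.$$

Take distinct $T,T'\in\mathcal T$ and condition on $A_{T\cap T'}$. Its null space has dimension $d\ge n/\log n$. The ranges of $U_T$ and $U_{T'}$ are independent, uniformly distributed subspaces of this null space. The singular values of $U_T^{\mathrm T}U_{T'}$ are therefore distributed as those of $t$ rows of a $d\times t$ matrix $O$ as in Lemma 4.2(b).

Adding rows can only increase these singular values. Apply Lemma 4.2(b) with $\lceil n^{0.7}\rceil$ rows, with $1/2$ in place of $\eta$, and with $q_0=\lceil n^{0.31}\rceil$ in place of $q$. This gives

$$\sigma_{2q_0+1}(U_T^{\mathrm T}U_{T'})\le\rho:=4n^{-0.15}\sqrt{\log n},\tag{4.5}$$

except with probability $4\exp(-n^{1.01}/64)$. Hence (4.5) holds for all pairs with probability tending to one.

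In Steps 2 and 3 we condition on the rows outside $R$ and assume (4.5). The matrix $A_R$ and each $G_T$ are then standard.

*Step 2: the second moment.* Put $\kappa'=\kappa+7w$. For a standard $t\times t$ matrix $G$, let $\pi(x)=\Pr(\Phi_{\kappa'}(\sqrt t\,G)\le x)$. Since $2a^2<\log4$, Lemma 4.3 gives a number

$$\xi_0=\tfrac12\kappa^2-a\kappa\sqrt n+O(\kappa w+n)$$

with $\pi(\xi_0)\ge1/M$ for large $n$.

Consider the numbers $\xi_j=\xi_0+2jq_0\kappa'$ for $0\le j\le\lceil n^{0.17}\rceil$. Since $4^{-n}\le\pi(\xi_j)\le1$, two consecutive ones $\xi<\xi^+$ satisfy

$$\pi(\xi^+)\le4^{n^{0.83}}\pi(\xi).$$

Moreover, $\xi=\xi_0+O(\kappa w)$.

Let $\mathcal N$ be the number of $T\in\mathcal T$ with $\Phi_{\kappa'}(\sqrt t\,G_T)\le\xi$. Then $\mathbb E\mathcal N=M\pi(\xi)\ge1$.

Given $T\ne T'$, we may rotate the two bases so that $U_T^{\mathrm T}U_{T'}$ is diagonal and nonnegative. This does not change the singular values of $G_T$ or $G_{T'}$. Only entries in the same position of these two matrices are now correlated, and by (4.5) the correlation exceeds $\rho$ in at most $2q_0$ columns. Replace those columns of $G_{T'}$ by new independent standard columns, and call the result $G'$.

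If $T'$ is counted by $\mathcal N$, then $\Phi_{\kappa'}(\sqrt t\,G')\le\xi^+$ by (4.3). By (G3) for $G_T$ and $G'$, the probability that both $T$ and $T'$ are counted is at most

$$\big(\pi(\xi)\pi(\xi^+)\big)^{1/(1+\rho)}\le\pi(\xi)^2\,4^{n^{0.83}}M^{2\rho}.$$

Consequently

$$\Pr(\mathcal N>0)\ge\frac{(\mathbb E\mathcal N)^2}{\mathbb E\mathcal N^2}\ge\frac1{1+4^{n^{0.83}}M^{2\rho}}=\exp(-o(n^{0.86})).$$

*Step 3: concentration.* Apply (G2) to the closed set of values of $A_R$ for which $\mathcal N>0$. With probability tending to one, $A_R=A'+\Delta$, where $\|\Delta\|_F\le n^{0.43}$ and $\Phi_{\kappa'}(\sqrt t\,A'U_T)\le\xi$ for some $T\in\mathcal T$. Now

$$\sigma_{q+1}(\sqrt t\,\Delta U_T)\le\sqrt{t/q}\;n^{0.43}\le2w.$$

By (4.3), this $T$ satisfies

$$\Phi_{\kappa+5w}(\sqrt t\,G_T)\le\xi+q\kappa'=\tfrac12\kappa^2-a\kappa\sqrt n+O(\kappa w+n).\tag{4.6}$$

*Step 4: passage from $G_T$ to $P$.* We remove the conditioning and prove an estimate for all members of $\mathcal T$ simultaneously. Fix $T\in\mathcal T$, and let $I_R$ consist of the $t$ columns of $I_n$ that correspond to the rows $R$ of $A_1$. Then $A_1U_T=I_RG_T$, so

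$$PI_R=(A_2U_T)\,G_T^{-1},$$

and $A_2U_T$ is a standard $n\times t$ matrix.

Let $3q<l\le l_0:=\lceil2n^{0.535}\rceil$, and let $O$ consist of the first $l$ right singular vectors of $P$. The law of $P$ is invariant under orthogonal transformations on the right, so the span of $O$ is uniformly distributed. For large $n$ we have $\eta^2t\ge64l_0$ and $\eta^2n\ge64t$. Lemma 4.2 therefore gives

$$\sigma_{l-2q}(I_R^{\mathrm T}O)\ge\frac{1-\eta}{1+\eta}\sqrt{t/n},\qquad\sigma_{q+1}(A_2U_T)\le(1+\eta)\sqrt n,$$

except with probability $8\exp(-n^{1.02}/16)$. With probability tending to one, these inequalities hold for all $T$ and $l$.

Since $P^{\mathrm T}P\succeq\sigma_l(P)^2OO^{\mathrm T}$,

$$\sigma_l(P)\,\sigma_{l-2q}(I_R^{\mathrm T}O)\le\sigma_{l-2q}(PI_R)\le\sigma_{q+1}(A_2U_T)\,\sigma_{l-3q}(G_T^{-1}).$$

It follows that $s_{l-3q}(\sqrt t\,G_T)\le(1+4\eta)s_l(nP^{-1})$. As $\eta\kappa\le w$, we have, for $3q<l\le l_0$,

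$$s_{l-3q}(\sqrt t\,G_T)\le s_l(nP^{-1})+4w\qquad\text{whenever }s_l(nP^{-1})\le\kappa.\tag{4.7}$$

Now take the set $T$ from Step 3. The right side of (4.6) is at most $\kappa^2$ for large $n$. Each singular value of $\sqrt t\,G_T$ not exceeding $\kappa+4w$ contributes at least $\sqrt{\kappa w}$ to the left side. The number of such singular values is thus at most

$$\kappa^{3/2}w^{-1/2}\le n^{0.535}<l_0-3q.$$

By (4.7) we conclude that $s_{l_0}(nP^{-1})>\kappa$. Hence (4.7) covers all nonzero terms of $\Phi_\kappa(nP^{-1})$ except the first $3q$, and (4.2) gives

$$\Phi_\kappa(nP^{-1})\le3q\kappa+\Phi_{\kappa+4w}(\sqrt t\,G_T).$$

Together with (4.6), this proves (4.4). □

We can now prove the main result.

**Theorem 4.5.** *Consider Gaussian problems with $m=2n$. Let $\varepsilon=\varepsilon_n$ and $L=\log(1/\varepsilon)$ satisfy $L/(\log\log n)^2\to\infty$ and $L=o(n^{1/25})$. For every fixed $\delta>0$, the following statements hold with probability tending to one.*

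(a) *The best submatrix satisfies*
$$\Big|\min_SK_S(\varepsilon)-\big(\sqrt{nL}-\sqrt{n\log2}\big)\Big|\le\delta\sqrt n.$$

(b) *For $S_0=\{1,\dots,n\}$ we have $|K_{S_0}(\varepsilon)-\sqrt{nL}|\le\delta\sqrt n$. Moreover,*
$$\max_SK_S(\varepsilon)\le\sqrt{nL}+\sqrt{n\log2}+\delta\sqrt n.$$

(c) *For fixed $\beta\ge1$ there is a single set $S$ such that, with the same $A$,*
$$K_S(\varepsilon)\le\beta^{1/4}\sqrt{nL}-\sqrt{n\log2}+\delta\sqrt n$$
*for every right-hand side and every weight matrix of condition number at most $\beta$.*

**Proof.** We begin with (c). Put $\kappa=\beta^{1/4}\sqrt{nL}$, and choose $a\in(0,\sqrt{\log2})$ with $a>\sqrt{\log2}-\delta$. Take $S$ from Lemma 4.4 and apply Lemma 4.1 with $\sigma=n/\kappa$. By (4.4), the sum in (4.1) is at most $\kappa/2-a\sqrt n+o(\sqrt n)$. The last term of (4.1) is

$$\frac{\sqrt\beta\,n}{2\kappa}\big(1+O(\kappa^2/n^2)\big)\big(L+O(\log\log n)\big)=\frac\kappa2+o(\sqrt n).$$

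This proves (c). The case $\beta=1$ gives the upper bound in (a).

For the other bounds let $k=y\sqrt n$ with $y\le2\sqrt L$. Then

$$I_k=k^2/n+O(k/n+k^4/n^3)=y^2+O(1).$$

For the family of all subsets, $H=(2\log2+o(1))n$. Theorem 3.3 with $\gamma=1/4$ gives, uniformly in $S$,

$$\Big|\log\frac1{e_k(S)}-y^2\Big|\le\big(2\sqrt{\log2}+o(1)\big)y+O(1).$$

Since $L\to\infty$, for large $n$ it follows that $e_k(S)>\varepsilon$ when $y=\sqrt L-\sqrt{\log2}-\delta/2+O(n^{-1/2})$. Likewise $e_k(S)\le\varepsilon$ when $y=\sqrt L+\sqrt{\log2}+\delta/2+O(n^{-1/2})$. This proves the lower bound in (a) and the bound for the maximum in (b).

For the family $\{S_0\}$ we have $H=O(\log n)$. The same argument then applies with 0 in place of $\sqrt{\log2}$. □

## 5. Remarks and conclusions

Theorem 4.5 covers, for example, $\varepsilon=n^{-c}$ for every fixed $c>0$. Under its assumptions, an exhaustive search for $A_1$ removes only the fraction $(1+o(1))\sqrt{\log2/\log(1/\varepsilon)}$ of the iterations needed with the first $n$ rows. By (a) and (c), knowledge of $b$ is worth only $o(\sqrt n)$ iterations. The theorem also shows that the order $\sqrt m$ in Corollary 3.4 cannot be reduced.

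Section 3 extends to a weighted model if (2.2) is also preconditioned by the Schur complement $Q=((W^{-1})_{22})^{-1}$. Suppose that $W=BB^{\mathrm T}$ is nonrandom and that $(B^{-1}A,B^{-1}b)$ is a Gaussian problem. The last $p$ rows of $B^{-\mathrm T}$, premultiplied by $Q^{1/2}$, are orthonormal. Take them as the last rows of an orthogonal matrix $O$. The substitution $\hat r=OB^{\mathrm T}r$ gives $\hat r_2=Q^{1/2}r_2$, and turns (2.2) into the corresponding system for the Gaussian problem $(OB^{-1}A,OB^{-1}b)$. Since Section 3 uses only the distribution for each single $S$, its results hold unchanged for this iteration. For Yuan's iteration with general $W$ we have proved only the upper bounds in Lemma 4.1 and Theorem 4.5(c).

All our results concern the energy norm in exact arithmetic. Rounding errors delay CG in the presence of large outlying eigenvalues, so a small $\alpha$ remains desirable in practice.

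Several problems remain open. Lemma 4.4 is an existence result, and we do not know what part of the gain $\sqrt{n\log2}$ can be obtained in polynomial time. We have not shown that the worst submatrix attains the bound in Theorem 4.5(b). The exact gain for other ratios $m/n$, and for non-Gaussian or sparse matrices, is also not determined here.
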